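# Quadratic Chvátal Rank for Binary-Encoded Edge Coloring of Stars and Caterpillars

Claude

*Autonomous unpublished manuscript*

We ask how far the binary-encoded edge-coloring formulation studied by Lee and Margot can be strengthened without adding variables. We show that there is a constant $\gamma>0$ such that, for large $m$, every formulation with integer coefficients of absolute value at most $2^{\gamma m}$ has Chvátal rank at least $\gamma m^2$ in two cases: (i) the star with $m$ edges (the all-different polytope), with any number $n\ge\log_2 m$ of bits, and (ii) a caterpillar with $m$ edges and maximum degree 8, with any $n\ge 3$. It follows that (iii) every integral description of these polytopes has exponentially large coefficients. For fixed $n$, the order of the rank in (ii) is the largest possible. Finally, (iv) three bits are needed: for forests with $n\le2$, coefficients of absolute value at most 3 suffice, and the rank is $O(m)$.

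*Key words:* integer programming; binary encoding; all-different polytope; edge coloring; Chvátal rank

## 1. Introduction

Let $G$ be a simple graph with $m$ edges, and write $\delta(v)$ for the set of edges at a vertex $v$. Let $N:=\{0,\dots,n-1\}$. A *color* is a vector in $\{0,1\}^N$. A matrix $X\in\{0,1\}^{E(G)\times N}$ with rows $x_e$ is a *proper coloring* if $x_e\ne x_f$ whenever distinct edges $e$ and $f$ meet. The convex hull of the proper colorings is denoted by $Q_n(G)$. For a star it is the *all-different polytope* $Q(m,n)$.

These polytopes were introduced by Lee (2002). His *basic formulation* consists of the bounds $\mathbf 0\le X\le\mathbf 1$ and the inequalities
$$\sum_{j\in S}(x_e^j+x_f^j)+\sum_{j\in N\setminus S}(2-x_e^j-x_f^j)\ge1$$
for all adjacent edges $e,f$ and all $S\subseteq N$. Lee and Margot (2007) strengthen it with general block, matching, and switched walk inequalities. On a tree, all of these have coefficients in $\{0,\pm1\}$. They prove that the switched walk inequalities and the bounds describe $Q_n(G)$ when $G$ is a path and $n\ge2$. For stars they give no description, but they separate exactly by solving a linear program.

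Later, Angulo et al. (2015) showed how to optimize over $Q(m,n)$ in time polynomial in $m$ and $n$. Kaibel and Weltge (2015) showed that any formulation of $Q(2,n)$ without additional variables has at least $2^n$ inequalities.

The usual assignment formulation of edge coloring is integral on forests. One might therefore hope that further families of inequalities with small coefficients would extend the result for paths to stars and trees, perhaps after a few rounds of Chvátal–Gomory cuts. We show that this fails. Even if we start from all valid inequalities with integer coefficients up to $2^{\gamma m}$, at least $\gamma m^2$ rounds are needed for large stars, and for large caterpillars of degree 8 when $n\ge3$. We know of no earlier superlinear lower bound on the rank, and no earlier exponential lower bound on the coefficients, for $Q_n(G)$.

For polytopes in $[0,1]^d$, Eisenbrand and Schulz (2003) bounded the Chvátal rank by $O(d^2\log d)$, and Del Pia (2026) improved this to $O(d^2)$. Our bound is thus tight for caterpillars when $n$ is fixed. For stars with $n=\lceil\log_2m\rceil$, it is tight within a factor $O(\log^2m)$.

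The lower bounds of Chvátal et al. (1989) for standard combinatorial formulations do not exceed $d$. The closest earlier result is that of Rothvoß and Sanità (2017), who obtain rank $\Omega(d^2)$ by adding a fractional vertex to a partly random knapsack polytope with exponentially large weights. We use their method, which follows a point along a ray through successive closures and relies on a normal vector with no good small integer approximation. Our work is to find such a normal vector in $Q_n(G)$, where we are not free to design the polytope. Large facet coefficients alone would give only a rank of $\Omega(m/\log d)$, by the argument of Benchetrit et al. (2018, Section 2), who also use a linear recurrence to generate such coefficients.

Section 2 constructs a recurrence that no small nonzero integer sequence comes close to satisfying, and expresses it through functions on the 3-cube. Section 3 turns this into a criterion for quadratic rank. We verify the criterion for stars in Section 4 and for caterpillars in Section 5. Section 6 shows that the quadratic bound fails for forests with two bits, and for lift-and-project cuts on the caterpillar.

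We use the following terms. Write $\langle\Pi,X\rangle:=\sum_e\langle\pi_e,x_e\rangle$, and let $\|\Pi\|_\infty$ be the largest absolute value of an entry of $\Pi$. A *formulation* of a 0/1 polytope $Q$ is a rational polytope $P$ in the unit cube of the same space, with the same integer points as $Q$. It is a *$K$-formulation* if it can be described by inequalities $\langle\Pi,X\rangle\ge\sigma$ with $\Pi$ integral and $\|\Pi\|_\infty\le K$. The number of inequalities is not restricted. Put $P^{(0)}:=P$ and
$$P^{(j+1)}:=\Big\{X:\ \langle\Pi,X\rangle\ge\big\lceil\min_{Y\in P^{(j)}}\langle\Pi,Y\rangle\big\rceil\ \text{ for all integral }\Pi\Big\}.$$
The *Chvátal rank* of $P$ is the least $j$ with $P^{(j)}=Q$. We identify a face of a cube with its vertex set, and we call a two-dimensional face a *square*. The number of ones in a 0/1 vector $k$ is $|k|$.

## 2. A Recurrence on the 3-Cube

Let $b\in\{0,1\}^r$. Consider the equations $q_i=q_{i-1}$ and $p_i=2p_{i-1}-b_iq_{i-1}$ for $1\le i\le r$, together with $p_r=0$. In a solution with $q_0\neq0$, the ratio $p_0/q_0$ has binary digits $b_1,\dots,b_r$. The *defect* of an arbitrary sequence $(p_i,q_i)_{i=0}^r$ is
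$$|p_r|+\sum_{i=1}^r\big(|q_i-q_{i-1}|+|p_i-2p_{i-1}+b_iq_{i-1}|\big).$$

**Lemma 1.** *For every $r\ge13$, there is a $b\in\{0,1\}^r$ such that every integer sequence with $|q_0|\le2^{r/20}$ has defect at least $\min\{|q_0|/2,\ r/100\}$.*

**Proof.** Consider only the $2^{\lfloor r/2\rfloor}$ vectors $b$ that vanish in all odd positions. Call such a vector *bad* if some integer sequence violates the conclusion. For each bad $b$, fix one violating sequence. Its $q_0$ is nonzero, and after a change of sign we may take $q_0>0$. Put
$$\mu_i:=q_i-q_{i-1},\qquad \nu_i:=p_i-2p_{i-1}+b_iq_{i-1},$$
and call $(p_0,q_0,\mu,\nu,p_r)$ the *signature* of $b$.

We claim that the signature determines $b$. It determines every $q_i$, and $q_0/2<q_i<3q_0/2$ because the defect is less than $q_0/2$. Summing $2^{-i}\nu_i$ over $i$ gives
$$\sum_{i=1}^r b_i\,2^{-i}q_{i-1}=p_0-2^{-r}p_r+\sum_{i=1}^r2^{-i}\nu_i. \tag{1}$$
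The right-hand side depends only on the signature. For even $i$,
$$\sum_{j>i,\ j\text{ even}}2^{-j}q_{j-1}<\frac{2^{-i}}3\cdot\frac{3q_0}2<2^{-i}q_{i-1}.$$
So different vectors $b$ give different left-hand sides in (1), which proves the claim.

Now we count signatures. Equation (1) gives $|p_0|<2q_0$, so there are at most $4\cdot2^{r/10}$ pairs $(p_0,q_0)$. The vector $(\mu,\nu,p_r)\in\mathbb Z^{2r+1}$ has 1-norm less than $r/100$. Since
$$\sum_{z\in\mathbb Z^{2r+1}}2^{-7\|z\|_1}=(129/127)^{2r+1},$$
there are at most $2^{0.07r}(129/127)^{2r+1}\le2\cdot2^{0.12r}$ such vectors. The number of bad $b$ is therefore at most $2^{3+0.22r}<2^{\lfloor r/2\rfloor}$. □

Let $B:=\{0,1\}^3$. For a function $g\colon B\to\mathbb R$ and a square $F\subset B$, put
$$\chi_F(g):=\sum_{k\in F}(-1)^{|k|}g(k).$$
Then $g$ is affine on $F$ if and only if $\chi_F(g)=0$. We define four *registers*:
$$\begin{aligned}
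p(g)&:=g(101)-g(100)-g(001)+g(000),\\
q(g)&:=g(011)-g(010)-g(001)+g(000),\\
u(g)&:=g(110)-g(100)-g(010)+g(000),\\
w(g)&:=g(111)-g(100)-g(010)-g(001)+2g(000).
\end{aligned}$$
Their *addresses* are $101$, $011$, $110$, and $111$, respectively. Each register vanishes on affine functions, involves no address but its own, and has a coefficient vector of 1-norm at most 6. Up to sign, the six functionals $\chi_F$ are
$$p,\quad q,\quad u,\quad w-p-q,\quad w-p-u,\quad w-q-u. \tag{2}$$

A *program* of length $T$ consists of squares $F_0,\dots,F_T$ of $B$ and addresses $k_1,\dots,k_T$. A *run* is any sequence $g=(g_0,\dots,g_T)$ of functions on $B$. It is *exact* if each $g_t$ is affine on $F_t$ and each $g_t-g_{t-1}$ vanishes outside $k_t$. It is *alternating* if $(-1)^t(g_t-g_{t-1})\ge0$ for $1\le t\le T$. Its *error* is
$$\operatorname{err}(g):=\sum_{t=1}^T\big(|\chi_{F_t}(g_t)|+d_t\big),\qquad d_t:=\min_{a\text{ affine}}\ \max_{k\ne k_t}|g_t(k)-g_{t-1}(k)-a(k)|.$$

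**Lemma 2.** *Let $r\ge13$ and $T\ge10r+1$. There is a program of length $T$ such that*

(i) *it has an exact alternating run $g^*$ with $q(g_0^*)=1$;*

(ii) *every integer-valued run $g$ with $|q(g_0)|\le2^{r/20}$ satisfies*
$$\operatorname{err}(g)\ge\min\{|q(g_0)|/96,\ r/4800\}.$$

**Proof.** Take $b$ from Lemma 1, and put $p_i^*:=\sum_{j>i}b_j2^{i-j}$. Then $p_i^*=2p_{i-1}^*-b_i$ and $p_r^*=0$.

We specify an instruction $(k_t,F_t)$ by naming the register at address $k_t$, which is *overwritten*, and the *test* $\chi_{F_t}=0$, written by means of (2). For $i=1,\dots,r$, block $i$ consists of the following five instructions.

| Instruction | Overwrite | Test | New value in $g^*$ |
|---|---|---|---|
| 1 | $w$ | $w=p+q$ | $p_{i-1}^*+1$ |
| 2 | $u$ | $w=q+u$ | $p_{i-1}^*$ |
| 3 | $w$ | $w=p+u$ | $2p_{i-1}^*$ |
| 4 | $u$ | $u=0$ | $0$ |
| 5 | $p$ | $w=p+q$ if $b_i=1$; $\ w=p+u$ if $b_i=0$ | $p_i^*$ |

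A final instruction overwrites $u$ and tests $p=0$. Let $F_0$ be the square of the test $u=0$.

(i) All the functions $g_t^*$ vanish at $000$, $100$, $010$, and $001$, so each register equals the value at its address. Start from $(p,q,u,w)=(p_0^*,1,0,p_0^*+1)$ and follow the last column of the table. This gives an exact run in which the first and the final instructions change nothing.

Each step changes at most one value. Scan the instructions in order. Whenever the next change has the wrong sign for the parity of its step, insert a copy of the preceding instruction, during which $g^*$ stays unchanged. The run is now alternating and has at most $10r+1$ steps. Repeat the final instruction until the length is $T$.

(ii) Call an instruction together with its copies a *stage*. Let the *cost* of a stage be the sum of $|\chi_{F_t}(g_t)|+6d_t$ over its steps. During a stage of cost $\eta$, every register that is not overwritten changes by at most $\eta$. At the end of the stage, its test holds to within $\eta$.

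Fix a block. Let its stages have costs $\eta_1,\dots,\eta_5$, with sum $\eta$. Use the superscript $j$ for values after stage $j$, and the superscript $0$ for values at the start of the block. The first three tests give, in turn,
$$\begin{aligned}
|w^1-p^0-q^0|&\le3\eta_1,\\
|u^2-p^0|&\le4\eta_1+3\eta_2,\\
|w^3-2p^0|&\le5\eta_1+4\eta_2+3\eta_3.
\end{aligned}$$
Hence $|w^5-2p^0|\le5\eta$. Also $|q^5-q^0|\le\eta$ and $|u^5|\le\eta_4+\eta_5\le\eta$. For either value of $b_i$, the fifth test now gives
$$|p^5-2p^0+b_iq^0|\le7\eta.$$

Let $(p_i,q_i)$ be the values of $(p,q)$ after block $i$, and let $(p_0,q_0)$ be their values on $g_0$. These are integers. Each block contributes at most 8 times its cost to their defect, and $|p_r|$ is at most twice the cost of the final stage. The total cost is at most $6\operatorname{err}(g)$, so the defect is at most $48\operatorname{err}(g)$. Lemma 1 completes the proof. □

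## 3. From Programs to Chvátal Rank

Fix the program of Lemma 2. A 0/1 polytope $Q$ *carries* the program if there are a point $\bar X\in Q$ and a linear map $\Pi\mapsto g^\Pi$ from objective functions to runs with the following properties.

(a) If $\Pi$ is integral, then $g^\Pi$ is integer-valued and $\max_k|g_0^\Pi(k)|\le8\|\Pi\|_\infty$.

(b) For every $\Pi$, we have $\langle\Pi,\bar X\rangle-\min_{X\in Q}\langle\Pi,X\rangle\ge\operatorname{err}(g^\Pi)/12$.

(c) Some real $\Pi^*$ with $q(g_0^{\Pi^*})>0$ is minimized over $Q$ at $\bar X$.

The induction in the next proof is adapted from Rothvoß and Sanità (2017, Lemma 3).

**Lemma 3.** *Suppose that $r$ exceeds a suitable absolute constant and that $Q$ carries the program. Then every $2^{r/50}$-formulation $P$ of $Q$ has Chvátal rank at least $r^2/(6\cdot10^6)$.*

**Proof.** Define the matrix $D$ by requiring $\langle\Pi,D\rangle=q(g_0^\Pi)$ for all $\Pi$, and put
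$$X(\varepsilon):=\bar X-\varepsilon D,\qquad R:=r/60000.$$
By (c), $X(\varepsilon)\notin Q$ for every $\varepsilon>0$.

Suppose that $R\,2^{-r/20}\le\varepsilon\le1/1200$. We claim that, for integral $\Pi$,
$$\varepsilon\langle\Pi,D\rangle\le R\quad\Longrightarrow\quad\langle\Pi,X(\varepsilon)\rangle\ge\min_{X\in Q}\langle\Pi,X\rangle. \tag{3}$$
This is clear if $\langle\Pi,D\rangle\le0$. Otherwise $0<\langle\Pi,D\rangle\le R/\varepsilon\le2^{r/20}$. Then (a), (b), and Lemma 2(ii) give
$$\langle\Pi,\bar X\rangle-\min_{X\in Q}\langle\Pi,X\rangle\ge\min\{\langle\Pi,D\rangle/1200,\ R\}\ge\varepsilon\langle\Pi,D\rangle,$$
which proves (3).

Let $J:=\lfloor Rr/100\rfloor$ and $\varepsilon_j:=2^{-r/40}(1-1/R)^j$. For $R\ge2$ we have $1-1/R\ge2^{-2/R}$, so
$$2^{-r/40-r/50}\le\varepsilon_j\le2^{-r/40}\qquad(0\le j\le J).$$
Since $1/40+1/50<1/20$, implication (3) applies to all of these $\varepsilon_j$ when $r$ is large. We show by induction that $X(\varepsilon_j)\in P^{(j)}$ for $j\le J$.

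Let $\langle\Pi,X\rangle\ge\sigma$ be one of the inequalities describing $P$. By (a),
$$\varepsilon_0\langle\Pi,D\rangle\le32\cdot2^{r/50-r/40}\le R.$$
The inequality is valid for $Q$, so $X(\varepsilon_0)$ satisfies it by (3). Thus $X(\varepsilon_0)\in P$.

Now assume that $X(\varepsilon_j)\in P^{(j)}$, where $j<J$. Let $\Pi$ be integral, and let $\sigma$ be its minimum over $P^{(j)}$. The minimum of $\Pi$ over $Q$ is an integer and is at least $\sigma$. So if $\varepsilon_{j+1}\langle\Pi,D\rangle\le R$, then (3) gives $\langle\Pi,X(\varepsilon_{j+1})\rangle\ge\lceil\sigma\rceil$. Otherwise $\varepsilon_j\langle\Pi,D\rangle>R$, and
$$\langle\Pi,X(\varepsilon_{j+1})\rangle=\langle\Pi,X(\varepsilon_j)\rangle+\varepsilon_j\langle\Pi,D\rangle/R>\sigma+1.$$
Hence $X(\varepsilon_{j+1})\in P^{(j+1)}$.

It follows that $P^{(J)}\ne Q$, so the rank is at least $J+1>Rr/100$. □

## 4. The All-Different Polytope

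From now on, $\gamma:=10^{-12}$. We have not tried to optimize this constant.

**Theorem 1.** *For all sufficiently large $m$ and all $n\ge\log_2m$, every $2^{\gamma m}$-formulation of $Q(m,n)$ has Chvátal rank at least $\gamma m^2$.*

The proof uses two standard facts, which we state for forests so that they also serve in Section 5. For stars, they correspond to the primal and dual linear programs of Lee and Margot (2007, Section 3).

Assign to each edge $e$ a probability distribution $y_e$ on the colors. The *load* of color $c$ at vertex $v$ is $\sum_{e\in\delta(v)}y_e(c)$. We call $y$ a *fractional coloring* if all loads are at most 1. Its *mean* is the matrix with rows $x_e=\sum_cy_e(c)\,c$.

**Lemma 4.** *Let $G$ be a forest.*

(i) *$Q_n(G)$ is the set of means of fractional colorings.*

(ii) *Let $y$ be a fractional coloring. For each vertex $v$, let $\beta_v$ be a nonnegative function on the colors that vanishes wherever the load at $v$ is less than 1. Suppose that, for each edge $e=vv'$, the distribution $y_e$ is supported on minimizers of $\langle\pi_e,c\rangle+\beta_v(c)+\beta_{v'}(c)$. Then the mean of $y$ minimizes $\Pi$ over $Q_n(G)$.*

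**Proof.** (i) The set of means is convex and contains the proper colorings. Conversely, let $y$ be a fractional coloring. Bipartite matching polytopes are integral, so for each $v$ there is a random injective coloring of $\delta(v)$ with marginals $y_e$. Root each component and work outward. At each vertex $v$, sample the coloring of $\delta(v)$ conditioned on the color already given to the parent edge. The result is a random proper coloring with marginals $y$.

(ii) Let $\alpha_e$ be the minimum in the hypothesis. The mean $X$ of any fractional coloring satisfies
$$\langle\Pi,X\rangle\ge\sum_e\alpha_e-\sum_v\sum_c\beta_v(c),$$
and the mean of $y$ attains equality. □

Suppose that a function $\beta$ on the colors is affine on a face $L$ of the cube. Then there is a vector $\pi$ for which the minimizers of $\langle\pi,c\rangle+\beta(c)$ are exactly the colors in $L$. To find it, subtract an affine function that agrees with $\beta$ on $L$, and add a large multiple of the Hamming distance to $L$, which is also affine. We say that $\pi$ *fits $\beta$ on $L$*.

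**Proof (Theorem 1).** Put $T:=\lfloor m/32\rfloor-1$ and $r:=\lfloor(T-1)/10\rfloor$. For large $m$ we have $r\ge m/400$. By Lemma 3, it suffices to show that $Q(m,n)$ carries the program.

Since $T+1\le2^{n-5}$, a Gray code provides distinct words $\omega_0,\dots,\omega_T\in\{0,1\}^{n-5}$ such that consecutive words differ in one bit. Split each color into parts of $3$, $n-5$, and $2$ bits. The colors $(k,\omega_t,00)$, for $k\in B$ and $0\le t\le T$, are the *key colors*. We reserve three kinds of rows, and associate a face of the cube with each:

- a *reader row* with face $\{k\}\times\{\omega_t\}\times\{00,01\}$, for $0\le t\le T$ and $k\in B$;
- a *link row* with face $\{k\}\times\{\omega_{t-1},\omega_t\}\times\{00,10\}$, for $1\le t\le T$ and $k\ne k_t$;
- a *test row* with face $F_t\times\{\omega_t\}\times\{00\}$, for $1\le t\le T$.

This uses $m'\le16(T+1)\le m/2$ rows. The other rows are *spare*. Define $g_t^\Pi(k)$ as the last entry of $\Pi$ in the reader row for $(t,k)$. Property (a) is immediate.

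*A family of points.* Choose $\theta_e\in[-1/12,1/12]$ for each link or test row $e$, and put
$$y_e(c):=\tfrac14+(-1)^{|c|}\theta_e$$
for the four colors $c$ of its square. A key color $c$ lies in at most three of these squares, so it receives from them a load $\ell(c)\le1$. Let its reader row put mass $1-\ell(c)$ on $c$ and mass $\ell(c)$ on the other color of its face. Now every key color has load 1, every color ending in $01$ has load at most 1, and every color ending in $10$ has load at most $2/3$. All other colors have load 0.

The unused capacity totals $2^n-m'$. Give every spare row the distribution proportional to the unused capacity. Since $m-m'\le2^n-m'$, this is a fractional coloring. Let $X^\theta\in Q(m,n)$ be its mean, and put $\bar X:=X^0$.

*Property* (b). A link or test row of $X^\theta$ is the center of its square for every $\theta$. In a reader row only the last entry varies, and it equals $\ell(c)$. Each square contains equally many key colors of each parity, so the sum of $\ell(c)$ over the key colors does not depend on $\theta$. Hence the sum $z$ of the reserved rows does not depend on $\theta$. Neither do the spare rows, since each equals $(2^{n-1}\mathbf 1-z)/(2^n-m')$.

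Consequently $\langle\Pi,X^\theta-\bar X\rangle$ is a linear function of $\theta$ in which

- the link row for $(t,k)$ has coefficient $\pm\big(g_t^\Pi(k)-g_{t-1}^\Pi(k)\big)$;
- the test row for $t$ has coefficient $\pm\chi_{F_t}(g_t^\Pi)$.

Choose each $\theta_e=\pm1/12$ with the sign opposite to its coefficient. This lowers the objective by at least $\operatorname{err}(g^\Pi)/12$, as we see by taking $a=0$ in the definition of $d_t$.

*Property* (c). Let $g^*$ be the exact run of Lemma 2, and choose a constant $M$ such that $g_t^*+M\ge0$ for all $t$. At the center of the star, put $\beta(k,\omega_t,00):=g_t^*(k)+M$, and let $\beta$ vanish on all other colors. At the leaves, use the zero function.

The function $\beta$ is affine on the face of every reserved row. For a reader row, the face has only two points. For a link row, $g_t^*(k)=g_{t-1}^*(k)$. For a test row, $g_t^*$ is affine on $F_t$. Let $\pi_e^*$ fit $\beta$ on the face of $e$ when $e$ is reserved, and let $\pi_e^*:=0$ when $e$ is spare.

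The key colors have load 1, and the spare rows put no mass on them. By Lemma 4(ii), $\bar X$ minimizes $\Pi^*$. Both colors of a reader row are minimizers, so $g_t^{\Pi^*}=g_t^*+M$. Thus $q(g_0^{\Pi^*})=1$. □

## 5. Caterpillars

Let $H_s$ be the tree obtained from a path on $s$ vertices, the *spine*, by attaching leaves until every spine vertex has degree 8. It has $m=7s+1$ edges. For $n=3$, its basic formulation has $O(m)$ inequalities, each with at most six nonzero coefficients, all equal to $\pm1$.

**Theorem 2.** *For all sufficiently large $s$ and all $n\ge3$, every $2^{\gamma m}$-formulation of $Q_n(H_s)$ has Chvátal rank at least $\gamma m^2$, where $m=7s+1$.*

**Proof.** Put $T:=s-1$ and $r:=\lfloor(T-1)/10\rfloor$. Again $r\ge m/400$ for large $m$, so it suffices to show that $Q_n(H_s)$ carries the program. We first treat $n=3$, where the set of colors is $B$.

Let the spine be $v_0,\dots,v_T$, and let $e_t:=v_{t-1}v_t$ for $1\le t\le T$. Choose pendant edges $e_0$ at $v_0$ and $e_{T+1}$ at $v_T$. Besides $e_t$ and $e_{t+1}$, the vertex $v_t$ has six pendant edges. Name them $f_t$, $f_t'$, and $f_{t,k}$ for $k\in F_t$. When $t$ is fixed and $k\in F_t$, we write $k'$ for the neighbor of $k$ in $B$ that lies outside $F_t$.

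*A family of points.* Let $y_{e_0}$ be uniform on $F_0$, and let $y_{e_{T+1}}$ be uniform on $F_T$. For $1\le t\le T$, let $y_{e_t}$ be any distribution on $B$ whose values are at most $1/4$. The function $\ell_t:=y_{e_t}+y_{e_{t+1}}$ has values at most $1/2$ and total mass 2. For $k\in F_t$, put
$$\begin{gathered}
y_{f_{t,k}}(k):=\ell_t(k'),\qquad y_{f_{t,k}}(k'):=1-\ell_t(k'),\\
y_{f_t}(k)=y_{f_t'}(k):=\tfrac12\big(1-\ell_t(k)-\ell_t(k')\big),
\end{gathered}\tag{4}$$
with all other values zero. These are probability distributions, and every color has load exactly 1 at every $v_t$. By Lemma 4(i), the mean lies in $Q_3(H_s)$. Let $\bar X$ be the mean obtained when $y_{e_t}$ is uniform on $B\setminus\{k_t\}$ for $1\le t\le T$.

*Property* (a). Given $\Pi$, define $\beta_t\colon B\to\mathbb R$ by
$$\beta_t(k):=-\tfrac12\langle\pi_{f_t}+\pi_{f_t'},k\rangle,\qquad\beta_t(k'):=\beta_t(k)+\langle\pi_{f_{t,k}},k-k'\rangle\qquad(k\in F_t). \tag{5}$$
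Put $g_t^\Pi:=2(-1)^t\beta_t$. If $\Pi$ is integral, then so is $g_t^\Pi$. Also $|\beta_t|\le4\|\Pi\|_\infty$, which gives (a).

*Property* (b). By (4) and (5), the six edges $f_t,f_t',f_{t,k}$ contribute a constant plus $\sum_{k\in B}\ell_t(k)\beta_t(k)$ to the objective. So for the points $X$ of our family,
$$\langle\Pi,X\rangle=\text{constant}+\sum_{t=1}^T\sum_{k\in B}y_{e_t}(k)h_t(k),$$
where
$$h_t(k):=\langle\pi_{e_t},k\rangle+\beta_{t-1}(k)+\beta_t(k).$$

Let $o_t$ be the difference between the largest and smallest values of $h_t$ on $B\setminus\{k_t\}$. Starting from $\bar X$, move mass $1/10$ in each $y_{e_t}$ from a color attaining the largest of these values to one attaining the smallest. This is allowed because $1/10\le1/7$ and $1/7+1/10\le1/4$. It lowers the objective by $\sum_to_t/10$.

The function $g_t^\Pi-g_{t-1}^\Pi=2(-1)^t(\beta_t+\beta_{t-1})$ differs from $2(-1)^th_t$ by a linear function. Outside $k_t$, the function $2h_t$ is within $o_t$ of a constant. Hence $d_t\le o_t$. Moreover, $\chi_{F_t}(g_t^\Pi)=0$ by (5). Thus $\operatorname{err}(g^\Pi)\le\sum_to_t$, which gives (b).

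*Property* (c). At $v_t$ use the function $\beta_t^*:=(-1)^tg_t^*+M$, with $M$ large enough to make all of these nonnegative. At the leaves, use the zero function. For $1\le t\le T$, put $\pi_{e_t}^*:=0$. Since $g^*$ is exact and alternating, the function
$$\beta_{t-1}^*+\beta_t^*=2M+(-1)^t(g_t^*-g_{t-1}^*)$$
attains its minimum at every color other than $k_t$.

The distribution of each pendant edge at $v_t$ is supported on a face where $\beta_t^*$ is affine. This face is $\{k,k'\}$ for $f_{t,k}$, and it is $F_t$ for the other pendant edges. Let the corresponding row of $\Pi^*$ fit $\beta_t^*$ on that face. By Lemma 4(ii), $\bar X$ minimizes $\Pi^*$. For $\Pi=\Pi^*$, formula (5) returns $\beta_t^*$ up to an additive constant. Hence $q(g_0^{\Pi^*})=2$.

Finally, let $n>3$. Then $Q_3(H_s)$ is the face of $Q_n(H_s)$ on which the last $n-3$ columns vanish. Pad $\bar X$ with zeros, and compute $g^\Pi$ from the first three columns of $\Pi$. Properties (a) and (b) persist. So does (c), if we fill the new columns of $\Pi^*$ with a sufficiently large positive number. □

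For $n=3$, Theorem 2 covers the formulation that combines all the cuts of Lee and Margot (2007). Their three explicit families have coefficients in $\{0,\pm1\}$ on a tree. Their LP cuts at a spine vertex are implied by a description of the fixed polytope $Q(8,3)$.

**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, every description of the polytope by linear inequalities with integer coefficients has a left-hand-side coefficient of absolute value greater than $2^{\gamma m}$.*

**Proof.** Otherwise the polytope would be a $2^{\gamma m}$-formulation of itself, with rank 0. □

In particular, for large stars, exact LP-based separation cannot be replaced by separation over any family of inequalities with subexponential integer coefficients.

## 6. Limits of the Lower Bound

Theorem 2 uses three bits. With fewer bits, no forest behaves in this way.

**Proposition 1.** *Let $n\le2$, and let $G$ be a forest with maximum degree at most $2^n$. Then $Q_n(G)$ is described by inequalities $\langle\Pi,X\rangle\ge\sigma$ with $\Pi$ integral and $\|\Pi\|_\infty\le3$. Every formulation of $Q_n(G)$ has Chvátal rank $O(m)$.*

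**Proof.** For $n=1$, substitute $y_e(1)=x_e^0$ and $y_e(0)=1-x_e^0$ in Lemma 4(i). For $n=2$, put $z_e:=y_e(11)$, so that
$$y_e(10)=x_e^0-z_e,\qquad y_e(01)=x_e^1-z_e,\qquad y_e(00)=1-x_e^0-x_e^1+z_e.$$
By Lemma 4(i), $Q_2(G)$ is obtained by eliminating $z$ from the nonnegativity and load inequalities.

Let $A$ be the matrix of coefficients of $z$ in this system. Up to sign, each row of $A$ is a unit vector or a row of the vertex-edge incidence matrix of $G$. Since $G$ is bipartite, $A$ is totally unimodular. The extreme rays of the projection cone $\{\lambda\ge0:\lambda^\top A=0\}$ are therefore generated by 0/1 vectors. So $Q_2(G)$ is described by sums of subsets of the inequalities of the system. Each variable $x_e^j$ occurs in the system three times with coefficient $+1$ and three times with coefficient $-1$. This proves the first statement.

Eisenbrand and Schulz (2003) proved that a polytope in $[0,1]^d$ has rank $O(d)$ if its integer hull is described by inequalities whose integral left-hand-side coefficients are bounded by a constant. This gives the second statement. □

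Together with Theorem 2 and the $O(d^2)$ bound of Del Pia (2026), this gives a threshold. For fixed $n$, the largest rank of the basic formulation over trees with at most $m$ edges and maximum degree at most $2^n$ is $O(m)$ if $n\le2$, and $\Theta(m^2)$ if $n\ge3$.

Disjunctive cuts do much better than rounding on the caterpillar. The *lift-and-project closure* of $P$ (Balas et al. 1993) is the intersection, over all variables $x_e^j$, of the sets $\operatorname{conv}\{X\in P:x_e^j\in\{0,1\}\}$.

**Proposition 2.** *At most $3\lceil\log_2s\rceil+24$ rounds of the lift-and-project closure turn the basic formulation of $Q_3(H_s)$ into $Q_3(H_s)$.*

**Proof.** The closure commutes with intersection with a face of the cube. So if $\rho$ rounds reach the integer hull on both faces $x_e^j=0$ and $x_e^j=1$, then $\rho+1$ rounds suffice for the whole polytope. Also, the closure of a Cartesian product is contained in the product of the closures.

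Fixing the three bits of a middle spine edge splits the basic formulation into two independent systems, each with at most $\lceil s/2\rceil$ spine vertices. Repeat this on each part. A system with one spine vertex has at most 24 variables, so 24 rounds suffice for it. □

Our lower bounds are asymptotic, and the constant $\gamma$ is too small to say anything about instances of the size tested by Lee and Margot. We leave two questions open. The first is the exact order of the rank of the basic formulation of $Q(m,\lceil\log_2m\rceil)$, which lies between $m^2$ and $m^2\log^2m$. The second is whether the maximum degree 8 in Theorem 2 can be lowered.
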